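# Variable Length Coding over Additive Multiple-Access Channels without Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic variable length codes without feedback, each message being decoded at its own stopping time, for long messages and vanishing average error probability. For two-user discrete memoryless channels on which a known interferer can be cancelled, a class containing all finite additive channels, we give a single-letter description of the achievable expected decoding times. Each transmitter needs at most two codebooks. For modulo-additive channels the region has a closed form. With equal message sizes, the best common rate is $8/15$ of the capacity on these channels, and $72/95$ on the binary adder channel. For $K$ users with equal message sizes on a modulo-additive channel, the least expected decoding time that can be guaranteed to every user is $K/2+\Theta(K^{2/3})$ times that of a lone user.

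## I. Introduction

In the model of Musy [1], two transmitters send infinite codewords and the receiver decodes message $j$ at a stopping time $N_j$. The rate of that message is $\log M_j/E[N_j]$. Musy proves an outer bound and attains it in two cases. In the first, the decoding order is fixed. In the second, a random choice is made between two codes with opposite orders. That choice must be the same at both transmitters, so it needs a shared coin, whereas the codes defined in [1] are deterministic.

We ask what remains of the gain when the coin is removed. A transmitter can still let its message decide whether it goes first, but then sometimes both go first and sometimes both wait.

The following example shows that this can pay. Let $Y=X_1\oplus X_2$, let both messages have $n$ bits, and use three slots of $n$ symbols.

- Transmitter 1 sends $(W_1,W_1,0)$ for half of its messages, and $(0,W_1,0)$ for the others.
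- Transmitter 2 sends $(W_2,0,0)$ for three quarters of its messages, and $(0,0,W_2)$ for the others.

A short header announces the choices. The decoding times, in slots, are $(2,2)$, $(1,3)$, $(2,1)$ and $(2,3)$, with probabilities $3/8$, $1/8$, $3/8$ and $1/8$. Both means equal $15/8$. We will show that no code does better. The common rates for equal message sizes compare as follows.

| Channel | Fixed decoding times | Deterministic codes (this paper) | Shared coin [1] |
|---|---|---|---|
| Modulo-additive, capacity $C$ | $C/2$ | $8C/15$ | $2C/3$ |
| Binary adder | $3/4$ | $72/95$ | $4/5$ |

The closest later work is by Liu and Erkip [2]. They determine the region for decoding times fixed in advance and show that it need not be convex. Variable length codes with feedback are usually defined with common randomness [3], [4]. Uncoordinated transmitters are studied in [5], with a fixed block length. We know of no earlier converse that separates deterministic from randomized codes in the model of [1].

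Several of our tools are borrowed. Tree codes for multiple access appear in [6], and decoding when a virtual queue empties appears in [7]. Our converse uses a wringing step in the spirit of [8], in the form given in [9]. Concentration of the information density of a code is studied in [10]. The exponent $2/3$ is familiar from critical random graphs [11]; the point here is that no code can improve on it.

Section II gives the definitions. Sections III and IV prove the outer bound and its achievability. Section V evaluates the region, and Section VI treats many transmitters.

## II. Definitions

The channel $p(y|x_1,x_2)$ is memoryless with finite alphabets, and logarithms are to base 2. The messages $W_j\in\{1,\dots,M_j\}$ are independent and uniform. A code consists of deterministic sequences $x_{ji}(W_j)$, $i\ge1$, stopping times $N_j$ of the output, and decisions $g_j(Y^{N_j})$. We write $P_e$ for the probability that some decision is wrong.

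Instead of constraining ratios of expected times as in [1], we fix the message sizes.

**Definition 1.** For $b_1,b_2>0$, $\mathcal T(b_1,b_2)$ is the closure of the set of pairs $(T_1,T_2)$ for which some sequence of codes satisfies
$$\tfrac1n\log M_j\to b_j,\qquad P_e\to0,\qquad \limsup_n E[N_j]/n\le T_j .$$
The corresponding rates are $b_j/T_j$.

**Definition 2.** The channel is *cancellable* if there are permutations $\pi_{x_2}$ of $\mathcal Y$ such that $p(\pi_{x_2}(y)|x_1,x_2)$ does not depend on $x_2$, and likewise with the users exchanged.

This resembles the injectivity condition of [12]. It holds for $Y=X_1+X_2+Z$, with independent noise and finite alphabets in any abelian group. The channel is *modulo-additive* if all alphabets equal one finite abelian group $\mathbb G$; we then put $C=\log|\mathbb G|-H(Z)$.

Through Section VI, the channel is cancellable and the single-user capacities $C_1,C_2$ are positive.

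**Definition 3.** A *schedule* consists of the following.

- Stages $k=1,\dots,m$, with durations $\ell_k>0$, end times $t_k=\ell_1+\dots+\ell_k$, and finite time-sharing variables $Q_k$.
- Independent finite random variables $A_1,A_2$, the *modes*.
- For each value $a$ of $A_j$, input laws $p_{j,k}(x_j|q,a)$ and *loads* $\rho_{j,k}(a)\ge0$ with $\sum_k\rho_{j,k}(a)=b_j$.

For a pair of modes, use the product of these input laws in stage $k$ to define
$$I_{1,k}=\ell_kI(X_1;Y|X_2,Q_k),\quad I_{2,k}=\ell_kI(X_2;Y|X_1,Q_k),\quad I_{0,k}=\ell_kI(X_1,X_2;Y|Q_k).$$
Define the *backlog* by $B_0=0$ and $B_k=(B_{k-1}+\rho_{1,k}+\rho_{2,k}-I_{0,k})^+$. For every pair of modes we require $\rho_{j,k}\le I_{j,k}$ for $j=1,2$ and all $k$, and $B_m=0$.

The *clearing time* $\theta_j(A_1,A_2)$ is the least $t_k$ for which $B_k=0$ and $\rho_{j,1}+\dots+\rho_{j,k}=b_j$.

By cancellability, $I_{j,k}$ depends only on the mode of user $j$. Note also that $B_k=0$ if and only if
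$$\sum_{l=r+1}^k(\rho_{1,l}+\rho_{2,l})\le\sum_{l=r+1}^kI_{0,l}\qquad\text{for all }0\le r<k.\tag{1}$$
Let $\mathcal R$ be the set of pairs $(T_1,T_2)$ with $T_j\ge E[\theta_j]$, $j=1,2$, for some schedule.

## III. Outer Region

Fix a sequence of codes with $P_e\to0$. We write $U\lesssim V$ if $(U-V)^+\to0$ in probability, and $U\approx V$ if this holds in both directions. We use three facts.

**(F1)** If $U\ge0$ and $E[U]\le2^{o(n)}$, then $\frac1n\log U\lesssim0$ by Markov's inequality. For any kernel $q$ we have $E[q(V|S)/P(V|S)]\le1$. In particular,
$$\tfrac1n\log P(W_j|S)\lesssim\tfrac1n\log P(W_j|S,S').$$

**(F2)** For deterministic $r$, $\frac1n\log P(W_j|Y^r)\approx0$ on the event $\{N_j\le r\}$. Indeed, on this event the decision is a function of $Y^r$. The probability that it is correct while its posterior probability is below $1/n$ is at most $1/n$.

**(F3)** (Efron–Stein [13, Sec. 3.1].) Let $U$ be a square-integrable function of independent variables, and let $U_i$ be any function of all but the $i$th. Then $\operatorname{Var}U\le\sum_iE(U-U_i)^2$.

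The first lemma holds for any number of users. Here $W$ is the vector of all messages.

**Lemma 1.** Let $S$ be a set of users, let $r=O(n)$, and put
$$\imath=\frac1n\log\frac{P(Y^r|W)}{P(Y^r|W_{S^c})}.$$
Then $\imath\approx E[\imath|W]$.

*Proof.* Given $W$, the outputs are independent. Let $\imath^{(i)}$ be the same quantity with $Y_i$ omitted. Then
$$n(\imath-\imath^{(i)})=\log P(Y_i|W)-\log P\big(Y_i\,\big|\,(Y_l)_{l\le r,\,l\ne i},W_{S^c}\big).$$
Each term is the logarithm of a law on $\mathcal Y$ evaluated at a sample from that law. Its second moment is therefore bounded in terms of $|\mathcal Y|$. Applying (F3) given $W$ and averaging gives $E(\imath-E[\imath|W])^2=O(1/n)$. ∎

Fix $\delta>0$ and an integer $m$. Put $n'=\lceil\delta n\rceil$, and call $\{(k-1)n'+1,\dots,kn'\}$ block $k$. For $0\le k\le m$, let $\imath_1(k),\imath_2(k),\imath_0(k)$ be the quantities of Lemma 1 with $r=kn'$ and $S=\{1\},\{2\},\{1,2\}$ respectively. For $j=1,2$, put
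$$h_j(k)=\tfrac1n\big\lfloor nE[\imath_j(k)|W]\big\rfloor .$$

Undoing the permutations $\pi_{x_2}$ turns $nE[\imath_1(k)|W]$ into a divergence on a single-user channel, between the output law of the codeword of $W_1$ and that of the whole codebook. The same holds for user 2. Hence $h_j(k)$ is a function of $W_j$ alone, is nondecreasing in $k$, and lies in $[0,\frac1n\log M_j]$. By Lemma 1, $h_j(k)\approx\imath_j(k)$.

Given functions $A_j$ of $W_j$, we turn block $k$ into a stage as follows. Its duration is $n'/n$, the variable $Q_k$ is uniform on the block, and $p_{j,k}(x|i,a)=P(X_{ji}=x|A_j=a)$. This defines $I_{0,k},I_{1,k},I_{2,k}$ as functions of $(A_1,A_2)$.

**Lemma 2.** The functions $A_j$ can be chosen so that $A_j$ determines $h_j(1),\dots,h_j(m)$, and
$$\imath_j(k)-\imath_j(k-1)\lesssim I_{j,k}\qquad(j=0,1,2;\ 1\le k\le m).$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *(Outer bound)* $\mathcal T(b_1,b_2)$ is contained in the closure of $\mathcal R$.

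*Proof.* Take codes as in Definition 1. By Bayes' rule,
$$\imath_0(k)-\imath_2(k)=\tfrac1n\log\big(M_1P(W_1|Y^{kn'})\big),\qquad \imath_1(k)=\tfrac1n\log\big(M_1P(W_1|Y^{kn'},W_2)\big).$$
So (F1) gives $\imath_0(k)\lesssim h_1(k)+h_2(k)$ for every $k$.

On $\{N_1\le kn'\}$, (F2) gives $\imath_0(k)\approx b_1+h_2(k)$. On this event we thus have $h_1(k)\approx b_1$ and, for $r<k$,
$$\sum_{j=1}^2\big(h_j(k)-h_j(r)\big)\lesssim\imath_0(k)-\imath_0(r)\lesssim\sum_{l=r+1}^kI_{0,l}.$$
The same holds for user 2. Hence there are numbers $\eta=\eta_n\downarrow0$ and events $\mathcal E_n$, with $P(\mathcal E_n)\to1$, on which the following hold for $j=1,2$ and all $k\le m$:

- (a) $h_j(k)-h_j(k-1)\le I_{j,k}+\eta$.
- (b) If $N_j\le kn'$, then $h_j(k)\ge b_j-\eta$, and the last display holds with additive error $\eta$ for all $r<k$.

We now build a schedule with the modes of Lemma 2. Whether (a) holds for all $k$ depends only on $A_j$. If it does, let the cumulative load of user $j$ after stage $k\ge1$ be $\min(b_j,h_j(k)+\eta)$. Otherwise, let its first $m$ loads be zero. Over any run of stages, the load exceeds the increment of $h_j$ by at most $\eta$.

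Let $\gamma>0$ be the smaller of $I(X_1;Y|X_2)$ and $I(X_2;Y|X_1)$ under uniform inputs. Lengthen each stage by a period $3\eta/\gamma$ of uniform inputs, which adds at least $3\eta$ to each $I_{j,k}$. Then append a stage of duration $\Lambda=(b_1+b_2)/\gamma$, with uniform inputs, carrying all remaining loads. The result is a schedule.

Always $\theta_j\le m\delta+\Lambda+o(1)$. On $\mathcal E_n\cap\{N_j\le mn'\}$, (b) and (1) give $\theta_j\le N_j/n+\delta+o(1)$. Therefore
$$E[\theta_j]\le\frac{E[N_j]}n+\delta+\Lambda P(N_j>mn')+o(1)\le T_j+\delta+\frac{\Lambda T_j}{m\delta}+o(1).$$
Let $n\to\infty$, then $m\to\infty$, then $\delta\to0$. ∎

## IV. Achievability and Coding Schemes

**Theorem 4.** For a cancellable channel with $C_1,C_2>0$, $\mathcal T(b_1,b_2)$ equals the closure of $\mathcal R$. The set $\mathcal R$ is unchanged if schedules are limited to two modes per user, eight stages, and nine values for each $Q_k$.

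*Proof.* Fix a schedule and $\delta>0$, and let $M_j=\lfloor2^{nb_j}\rfloor$. Partition the messages of user $j$ into classes whose proportions tend to the law of $A_j$. The classes are announced in turn, in a header of length $o(n)$ with vanishing error probability.

A message in class $a$ is written as a string of pieces, the $k$th having $\lceil n\rho_{j,k}(a)\rceil$ bits. Stage $k$ lasts $\lceil(1+\delta)n\ell_k\rceil$ symbols and has an i.i.d. time-sharing sequence. For each class and each value of the first $k$ pieces, draw an independent codeword for stage $k$ from $p_{j,k}$.

At the end of a stage $k$ with $B_k=0$, the receiver looks for the unique pair of $k$-piece prefixes whose codewords are jointly $\epsilon$-typical with the output and time-sharing sequences in every stage so far. It declares $W_j$ at the stage that defines $\theta_j$.

Consider wrong pairs whose first errors are in pieces $r_1$ and $r_2$, with $r_j=k+1$ for a correct prefix. Suppose $r_1\le r_2$, the other case being symmetric. There are $O(2^{n\Sigma})$ such pairs, where
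$$\Sigma=\sum_{l=r_1}^{r_2-1}\rho_{1,l}+\sum_{l=r_2}^k(\rho_{1,l}+\rho_{2,l})>0.$$
By the usual typicality estimates [14, Ch. 15], each passes the test with probability at most $2^{-n((1+\delta)\Sigma'-O(\epsilon))}$, where
$$\Sigma'=\sum_{l=r_1}^{r_2-1}I_{1,l}+\sum_{l=r_2}^kI_{0,l}.$$
The constraints $\rho_{1,l}\le I_{1,l}$ and (1) give $\Sigma\le\Sigma'$. So for small $\epsilon$ the average error probability vanishes, and we may fix a good codebook.

The decoding times depend only on the decoded header and are $O(n)$. Hence $E[N_j]/n\to(1+\delta)E[\theta_j]$. With Theorem 3, this proves the first claim.

For the second claim, fix the law of $A_2$. As the law of $A_1$ varies, $(E\theta_1,E\theta_2)$ ranges over a polygon, the convex hull of one point per mode. Moving in the direction $(-1,-1)$ until the boundary is reached gives a mixture of at most two modes that is no worse. Then do the same for $A_2$.

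At most eight stage ends are now clearing times. Delete the stages after the last of them. Merge the stages between consecutive ones, adding the loads and including the old stage index in $Q$. This preserves (1) at the retained times. Finally, each $Q_k$ enters through eight mutual informations, so nine values suffice by Carathéodory's theorem. ∎

## V. Explicit Regions

In this section, uniform inputs maximize all three mutual informations, and $C_1=C_2$. Let $C_0$ be the sum capacity, and put
$$c=C_1/C_0,\qquad\alpha=1/c-1,\qquad\beta_j=b_j/C_0,\qquad T^*=\beta_1+\beta_2.$$
We assume $\beta_j/c\le T^*$, so that $T^*$ is the time needed by a block code. The *gain* of user $j$ is $G_j=T^*-T_j$. Since $\theta_j\ge\beta_j/c$, it is at most $\bar G_j=T^*-\beta_j/c$.

**Lemma 5.** Let $(T_1,T_2)\in\mathcal R$ with $G_1,G_2>0$. There are $u,v\in[0,1]$, $z_1\in[0,\bar G_2]$ and $z_2\in[0,\bar G_1]$ such that, with
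$$\mu=c\min(z_1,z_2)+(1-c)\max(z_1,z_2),$$
either
$$\begin{aligned}G_1&\le(1-u)vz_2-\alpha u(1-v)z_1-uv\mu,\\ G_2&\le(1-v)uz_1-\alpha v(1-u)z_2-uv\mu,\end{aligned}\tag{2}$$
or
$$G_1\le(1-u)vz_2-\alpha uz_1,\qquad G_2\le(1-v)uz_1-v\mu,\tag{3}$$
or (3) holds with the users, and $u$ and $v$, exchanged.

*Proof.* Take a schedule with at most two modes per user. We may make all inputs uniform. Spread each load evenly over its stage, and move the origin of time to $T^*$.

For a given mode, let $C_0w_j(t)$ be the load that remains at time $t$. The function $w_j$ is nonincreasing and $c$-Lipschitz, with $w_j(-T^*)=\beta_j$. Let $e_j$ be its first zero, and put $D_j=\theta_j-T^*$. By (1),
$$D_1\ge e_1,\qquad D_1+w_2(D_1)\ge t+w_1(t)+w_2(t)\quad(-T^*\le t\le D_1),\tag{4}$$
and symmetrically for $D_2$.

Let $z_2$ be the largest $z\in[0,\bar G_1]$ with $w_2(-z)\ge z$, and define $z_1$ symmetrically. Taking $t=-T^*$ in (4) gives $D_1\ge-z_2$. Likewise $D_2\ge-z_1$.

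Call a mode *eager* if $e_j<0$, and *patient* otherwise. If $z_j>0$, the Lipschitz bound gives $e_j\ge\alpha z_j$. So eager modes have $z_j=0$, and patient modes have $e_j\ge\alpha z_j$.

A user gains only when it is eager and the other is patient. Since both gains are positive, each user has one mode of each kind. Let $u$ and $v$ be the probabilities that users 1 and 2 are patient. From now on, $z_j$ and $e_j$ refer to the patient modes.

Suppose both users are patient and, say, $z_1\le z_2$. At $t=-z_1$, the right side of (4) is at least
$$w_2(-z_1)\ge z_2-c(z_2-z_1)=\mu.$$
Thus $D_1+w_2(D_1)\ge\mu$ and $D_2+w_1(D_2)\ge\mu$.

If $D_1,D_2\ge\mu$, averaging over the four pairs of modes gives (2). If $D_1<\mu$, then $e_2\ge D_1+w_2(D_1)\ge\mu$. User 2 then has $D_2\ge\mu$ whenever it is patient, which gives (3). The case $D_2<\mu$ is symmetric. ∎

### A. Modulo-additive channels

Here $c=1$, $\alpha=0$ and $\beta_j=b_j/C$. Put $\beta_0=\min(\beta_1,\beta_2)$.

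**Theorem 6.** For a modulo-additive channel with $C>0$, the region $\mathcal T(b_1,b_2)$ consists of the pairs with $T_j\ge\beta_j$ for which either $\max(T_1,T_2)\ge T^*$, or $G_1,G_2>0$ and
$$\sqrt{\beta_1G_1/\beta_2}+\sqrt{G_2+\beta_0}\le\sqrt{\beta_1+\beta_0}\tag{5}$$
holds as written or with the indices 1 and 2 exchanged. In particular, for $b_1=b_2=C$ the least value of $\max(T_1,T_2)$ is $15/8$.

*Proof.* The stated set is closed, and time division achieves its points with $\max(T_1,T_2)\ge T^*$. So let $G_1,G_2>0$. Put
$$s_1=\sqrt{G_1/\beta_2},\qquad s_2=\sqrt{G_2/\beta_1},\qquad\kappa_j=1+\beta_0/\beta_j.$$
Since $s_1,s_2\le1$, inequality (5) and its mirror image are equivalent to
$$s_2^2-s_1^2+2\sqrt{\kappa_1}\,s_1\le1\qquad\text{and}\qquad s_1^2-s_2^2+2\sqrt{\kappa_2}\,s_2\le1.\tag{6}$$

For the converse, apply Lemma 5. Write $z_1=x\beta_1$ and $z_2=y\beta_2$ with $x,y\in[0,1]$, so that $\mu\ge\beta_0xy$. Put $u'=ux$ and $v'=vy$.

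In case (3), we have $0<G_2\le x[\beta_1(1-v)u-\beta_0v']$. The bracket is positive, so we may drop the factor $x$. This gives
$$\beta_1G_1/\beta_2\le v'\beta_1(1-u),\qquad G_2+\beta_0\le(1-v')(\beta_0+\beta_1u),$$
and (5) follows from the Cauchy–Schwarz inequality. The mirrored case is the same.

In case (2), we have $s_1^2\le v'(1-\kappa_2u')$ and $s_2^2\le u'(1-\kappa_1v')$. Cauchy–Schwarz gives $\sqrt{\kappa_1}s_1+\sqrt{\kappa_2}s_2\le1$. The left sides in (6) then sum to at most 2, so one of the two inequalities holds.

For achievability, we measure time from 0 again and use the following modes. Loads are placed at rate $C$.

- Eager user $j$ loads on $[0,\beta_j]$.
- Patient user 1 loads on $[\beta_2,T^*]$.
- Patient user 2 loads as early as possible outside $[0,\beta_1]\cup[\beta_2,T^*]$, and so finishes at $T^*+\beta_0$.

The clearing times are

| | 2 eager | 2 patient |
|---|---|---|
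| **1 eager** | $(T^*,T^*)$ | $(\beta_1,T^*+\beta_0)$ |
| **1 patient** | $(T^*,\beta_2)$ | $(T^*,T^*+\beta_0)$ |

Hence $G_1=(1-u)v\beta_2$ and $G_2=(1-v)u\beta_1-v\beta_0$. Choosing $v=(1-u)/\kappa_1$ gives equality in (5), with $s_1=(1-u)/\sqrt{\kappa_1}$. This covers the whole boundary, since (5) with $G_2>0$ forces
$$s_1\le\sqrt{\kappa_1}-\sqrt{\kappa_1-1}\le1/\sqrt{\kappa_1}.$$

Finally, for $\beta_1=\beta_2=1$ and $G_1=G_2=G$, inequality (5) reads $G\le1/8$. ∎

### B. The binary adder channel

**Theorem 7.** For $Y=X_1+X_2\in\{0,1,2\}$ with binary inputs, the least value of $\max(T_1,T_2)$ on $\mathcal T(1,1)$ is $95/72$.

*Proof.* Here $C_1=C_2=1$, $C_0=3/2$ and $T^*=4/3$. Use uniform inputs and stages ending at $1$, $4/3$, $3/2$ and $5/3$. Each user has loads $(1,0,0,0)$ with probability $5/6$, and loads $(\frac12,\frac13,\frac16,0)$ with probability $1/6$. The clearing times are $(\frac43,\frac43)$, $(1,\frac32)$, $(\frac32,1)$ and $(\frac53,\frac53)$. Both means equal
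$$\tfrac{25}{36}\cdot\tfrac43+\tfrac5{36}\cdot\tfrac52+\tfrac1{36}\cdot\tfrac53=\tfrac{95}{72}.$$
The converse follows from Lemma 5 by the computation in Appendix B. ∎

## VI. Many Transmitters

Consider $Y=X_1+\dots+X_K+Z$ over $\mathbb G$, with $C>0$. Let $\frac1n\log M_j\to C$ for all $j$, so that a lone user needs one unit of time. Let $\tau_K$ be the infimum of
$$\limsup_n\ \max_jE[N_j]/n$$
over sequences of deterministic codes with $P_e\to0$.

With fixed decoding times, some user waits $K$ units. With a shared random order, every user waits $(K+1)/2$ units on average. Deterministic codes recover this factor of two asymptotically, and we determine the order of the remaining loss.

**Theorem 8.** For all sufficiently large $K$,
$$\frac{K-1}2+\frac{K^{2/3}}{4000}\le\tau_K\le\frac K2+O(K^{2/3}).$$
The constants do not depend on the channel.

### A. A scheme with random starting times

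Let $J=\lceil K^{1/3}\rceil$, $\lambda=K/J$ and $L=\lambda+\sqrt\lambda+1$. Divide time into windows of $\lceil(1+\delta)nL\rceil$ symbols.

Each message selects one of the first $J$ windows, in asymptotically equal proportions, and a header announces it. The transmitter sends 0 until that window begins. From then on it sends a codeword drawn with i.i.d. uniform symbols.

Let $\nu_l$ be the number of users that start in window $l$, and put $B_0=0$ and $B_l=(B_{l-1}+\nu_l-L)^+$. When $B_l=0$, the receiver jointly decodes all users that have started, testing the implied noise for typicality in each window.

Consider the wrong hypotheses whose earliest wrong user starts in window $r$. Since $B_l=0$, there are at most $2^{n(C+o(1))(l-r+1)L}$ of them. For each, the hypothesized sum of inputs in windows $r,\dots,l$ is uniform and independent of the output. Hence the error probability vanishes, and we may fix a codebook.

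Suppose a user that starts in window $k$ is still undecoded after window $k+d$. Then, for some $s>d$, more than $s(\lambda+\sqrt\lambda)$ other users start in the $s$ windows ending with window $k+d$. This number is binomial, with mean at most $s\lambda$ in the limit, so Chernoff's bound gives probability at most $e^{-s/3}$.

The expected number of extra windows is thus at most $\sum_sse^{-s/3}\le9$. Letting $\delta\to0$, we obtain
$$\tau_K\le L\Big(\frac{J+1}2+9\Big)=\frac K2+O(K^{2/3}).$$

### B. A bound for arbitrary codes

We show that in a nearly optimal code, the decoding time of a user is nearly determined by its own message. The number of users decoded in a window of length $L$ then fluctuates like a sum of independent terms, which wastes time of order $\sqrt L$ per window.

Put $\epsilon=1/4000$. Suppose, for a contradiction, that some sequence of codes has
$$\limsup_n\max_jE[N_j]/n\le(K-1)/2+\epsilon K^{2/3}.$$

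For an integer $0\le t\le K$ and $S\subseteq[K]=\{1,\dots,K\}$, define
$$f_t(S)=\frac1{nC}E\Big[\log\frac{P(Y^{tn}|W)}{P(Y^{tn}|W_{S^c})}\,\Big|\,W\Big].$$
By additivity, this is a function of $W_S$ alone. For $j\notin S$, put $f_t(j|S)=f_t(S\cup\{j\})-f_t(S)$. Also put
$$F_t=f_t([K]),\qquad\phi_j(t)=f_t(j\,|\,[K]\setminus\{j\}),\qquad d_j(t)=1\{N_j\le tn\}.$$

By Lemma 1 and Bayes' rule,
$$f_t(j|S)\approx\frac1{nC}\log\big(M_jP(W_j|Y^{tn},W_{(S\cup\{j\})^c})\big).$$
So (F1) and (F2) give, for $s\le t$,
$$d_j(t)\lesssim\phi_j(t)\lesssim f_t(j|S)\lesssim1,\qquad\phi_j(s)\lesssim\phi_j(t),\qquad F_t-F_s\lesssim t-s.\tag{7}$$
The last inequality uses (F1) with the uniform output law, and the law of large numbers for the noise.

For fixed $K$, these variables are bounded uniformly in $n$. The errors in (7) therefore vanish in all moments. We pass to a subsequence along which all expectations below converge, and omit these errors.

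Since the messages are independent, the chain rule gives
$$\sum_{j\in S}I(W_j;Y^{tn}|W_{S^c})+\sum_{j\notin S}I(W_j;Y^{tn})\le I(W;Y^{tn}).$$
In our notation, this reads
$$\sum_{j\in S}Ef_t(j|S\setminus\{j\})+\sum_{j\notin S}E\phi_j(t)\le EF_t\le t.\tag{8}$$
Put $\Delta(t)=t-\sum_jEd_j(t)$. Taking $S=\emptyset$ shows that both $\sum_jE|\phi_j(t)-d_j(t)|$ and $t-EF_t$ lie in $[0,\Delta(t)]$.

Let $\hat N_j=\sum_{t=1}^K(1-d_j(t))$, so that $\hat N_j\le\min(K,N_j/n)$. Then $\sum_jE\hat N_j=K(K-1)/2+\sum_t\Delta(t)$, and hence
$$\sum_{t=1}^K\Delta(t)\le\epsilon K^{5/3}.\tag{9}$$

*Step 1: dependence on one's own message.* Put $\bar\phi_j(t)=E[\phi_j(t)|W_j]$. We claim that
$$\sum_jE|\bar\phi_j(t)-d_j(t)|\le9\Delta(t).\tag{10}$$

Fix $t$. For $j\notin S$, put $\varepsilon_j(S)=E|f_t(j|S)-\phi_j(t)|$. Let $\bar\varepsilon_j$ be its average over all $S\subseteq[K]\setminus\{j\}$. By (7) and (8), for every $S\subseteq[K]$,
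$$\sum_{j\in S}\varepsilon_j(S\setminus\{j\})\le\Delta(t).$$
Averaging over $S$ gives $\sum_j\bar\varepsilon_j\le2\Delta(t)$.

Now split the users other than $j$ into $S$ and $S'$. Let $\Pi$ and $\Pi'$ denote conditional expectation given $(W_j,W_S)$ and $(W_j,W_{S'})$. Since $f_t(j|S)$ is a function of $(W_j,W_S)$, we have $E|\phi_j-\Pi\phi_j|\le2\varepsilon_j(S)$, and likewise for $\Pi'$. By independence, $\Pi\Pi'\phi_j=\bar\phi_j$. Since $\Pi$ is a contraction in $L^1$,
$$E|\phi_j-\bar\phi_j|\le2\varepsilon_j(S)+2\varepsilon_j(S').$$
Averaging over $S$ and summing over $j$ gives $\sum_jE|\phi_j-\bar\phi_j|\le8\Delta(t)$, and (10) follows.

*Step 2: the fluctuations are large.* Let $L=\lceil K^{2/3}\rceil$ and $J=\lfloor K/(4L)\rfloor-1$. Put $t_k=t_0+kL$ for $0\le k\le J$. By (9), we can choose $t_0\in\{1,\dots,L\}$ so that $\sum_k\Delta(t_k)\le\epsilon K$. Note that $t_J\le K/4$.

For $1\le k\le J$, define
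$$\xi_{jk}=\bar\phi_j(t_k)-\bar\phi_j(t_{k-1})\in[0,1],\qquad\sigma_k^2=\sum_j\operatorname{Var}\xi_{jk},\qquad p_{jk}=E[d_j(t_k)-d_j(t_{k-1})].$$
For variables $U,V$ in $[0,1]$, we have $|\operatorname{Var}U-\operatorname{Var}V|\le2E|U-V|$. So (10) gives
$$\sum_k\sigma_k^2\ge\sum_{j,k}p_{jk}(1-p_{jk})-36\epsilon K.$$

Let $p_j=\sum_kp_{jk}$. Then $\sum_jp_j\ge JL-\epsilon K$. A user with $p_j\ge3/4$ has $E\hat N_j\le7K/16$. The numbers $E\hat N_j$ average at least $(K-1)/2$, and none exceeds this value by more than $\epsilon K^{2/3}$. Hence only $o(K)$ users have $p_j\ge3/4$. For the others, $1-p_{jk}\ge1/4$. Therefore
$$\sum_k\sigma_k^2\ge K/16-37\epsilon K-o(K).\tag{11}$$

*Step 3: fluctuations waste time.* Let $\omega_k=L-(F_{t_k}-F_{t_{k-1}})\ge0$. By (7), $t-EF_t$ is nonnegative and nondecreasing in $t$. So $\sum_kE\omega_k\le\Delta(t)$ for every $t\ge t_J$. Averaging over these $t$ and using (9),
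$$\sum_kE\omega_k\le2\epsilon K^{2/3}.\tag{12}$$

Fix $k$, and let $U=\sum_j(E\xi_{jk}-\xi_{jk})$. Its terms are independent and bounded by 1. For each $j$, the variable $\omega_k+\phi_j(t_k)-\phi_j(t_{k-1})$ does not depend on $W_j$. This has two consequences. First, $U$ is the Hájek projection of $\omega_k-E\omega_k$, so that $\operatorname{Cov}(\omega_k,U)=\sigma_k^2$. Second, by (F3), $\operatorname{Var}\omega_k$ is at most
$$\sum_jE\xi_{jk}\le L+\Delta(t_{k-1}),$$
which also bounds $\sigma_k^2$.

If $\Delta(t_{k-1})>L$, then $\sigma_k^2\le2\Delta(t_{k-1})$.

Otherwise, $\operatorname{Var}\omega_k\le2L$ and $EU^4\le3\sigma_k^4+\sigma_k^2\le16L^2$. Let $U'$ be $U$ clipped to $[-16\sqrt L,16\sqrt L]$, so that $|U-U'|\le U^2/(64\sqrt L)$. Using $\omega_k\ge0$ for the first term and Cauchy–Schwarz for the second,
$$\sigma_k^2=\operatorname{Cov}(\omega_k,U')+\operatorname{Cov}(\omega_k,U-U')\le32\sqrt L\,E\omega_k+L/8.$$

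Summing both cases over $k$ and using (12),
$$\sum_k\sigma_k^2\le K/32+66\epsilon K+o(K).$$
Together with (11), this gives $1/32\le103\epsilon+o(1)$, which is false for large $K$. This completes the proof of Theorem 8. ∎

## VII. Concluding Remarks

Some assumption such as cancellability is needed, because the block capacity region does not determine $\mathcal T$. Let transmitter 1 have input $(s,x_1)$ with $s\in\{1,2\}$, let $x_1,x_2$ be binary, and let $Y=x_s$. The block capacity region is that of the channel $Y=X_1\oplus X_2$. Now let transmitter 2 send its message twice, and let transmitter 1 use one message bit, announced in a header, to choose which copy to overwrite. Both rates tend to $2/3$, which exceeds $8/15$. On this channel one transmitter can impose its coin on the other.

Our results concern the limit of long messages and finite alphabets. We have not determined the region for channels that are not cancellable, nor the constant in the $K^{2/3}$ term of Theorem 8.

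## Appendix A: Proof of Lemma 2

Let $N=mn'$ and $H_j=(h_j(1),\dots,h_j(m))$. The vector $H_j$ takes polynomially many values.

Start with $A_j=H_j$. If
$$\frac1{N^2}\sum_{i,i'\le N}I(X_{ji};X_{ji'}|A_j)\le n^{-1/2}\tag{13}$$
fails, then appending a suitable symbol $X_{ji'}$ to $A_j$ lowers $\frac1N\sum_iH(X_{ji}|A_j)$ by more than $n^{-1/2}$. This can happen at most $\sqrt n\log|\mathcal X_j|$ times. We thus obtain (13), with $A_j$ taking $2^{O(\sqrt n)}$ values.

Write $A=(A_1,A_2)$, and let $q_{i,a}$ be the law of $Y_i$ given $A=a$. Below, $i$ and $i'$ range over block $k$. For each fixed $a$, the ratio
$$\frac{\prod_iq_{i,a}(Y_i)}{P\big(Y_{(k-1)n'+1}^{kn'}\,\big|\,Y^{(k-1)n'}\big)}$$
has mean at most 1. With $a=A$, its mean is at most $2^{O(\sqrt n)}$. So (F1) gives
$$\imath_0(k)-\imath_0(k-1)\lesssim\frac1n\sum_i\zeta_i,\qquad\zeta_i=\log\frac{p(Y_i|X_{1i},X_{2i})}{q_{i,A}(Y_i)}.$$
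Given $A$, the two messages remain independent. Hence the right side has conditional mean $I_{0,k}$. As in Lemma 1, the conditional fourth moments of $\zeta_i$ are bounded in terms of $|\mathcal Y|$.

Condition on $A=a$ and take $i\ne i'$. Let $P$ be the joint law of the triples $(X_1,X_2,Y)$ at times $i$ and $i'$, and let $P'$ be the product of their laws. Cauchy–Schwarz and Pinsker's inequality give
$$|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\le\|P-P'\|_1^{1/2}\big(E_P[\zeta_i^2\zeta_{i'}^2]+E_{P'}[\zeta_i^2\zeta_{i'}^2]\big)^{1/2}=O\big(D(P\|P')^{1/4}\big).$$
By data processing,
$$D(P\|P')\le\sum_{j=1}^2I(X_{ji};X_{ji'}|A_j=a_j).$$
Now (13) and Jensen's inequality give $E\operatorname{Var}\big(\frac1n\sum_i\zeta_i\,\big|\,A\big)=O(n^{-1/8})$. This proves the claim for $j=0$.

For $j=1$, replace $q_{i,a}(Y_i)$ by $\sum_xP(X_{1i}=x|A_1=a_1)\,p(Y_i|x,X_{2i})$, and condition the denominator of the ratio on $W_2$ as well. The conditional mean becomes $I_{1,k}$, and the rest is unchanged. The case $j=2$ is symmetric. ∎

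## Appendix B: Converse for Theorem 7

Here $c=2/3$, $\alpha=1/2$ and $z_1,z_2\le1/3$. Let $G=\min(G_1,G_2)>0$; we must show that $G\le1/72$. The bounds of Lemma 5 are homogeneous in $(G_1,G_2,z_1,z_2)$. So it suffices to prove $G\le1/24$ when $\max(z_1,z_2)=1$.

In case (2), put $u'=uz_1$ and $v'=vz_2$, and note that $\mu\ge z_1z_2$. Adding half of either inequality to the other gives
$$G\le\tfrac12v'(1-3u'),\qquad G\le\tfrac12u'(1-3v').$$
Multiplying, $G^2\le\frac14\cdot\frac1{12^2}$, as required.

In case (3), suppose first that $z_2<z_1=1$. Then $\mu\ge z_2$, so replacing $(v,z_2,\mu)$ by $(vz_2,1,1)$ preserves both inequalities. We may therefore assume that $z_2=1$ and $z_1=g\in(0,1]$.

Then $\mu=(1+2g)/3$. Put $d=1-\mu/2=(5-2g)/6$. From (3),
$$\tfrac32G\le G_1+\tfrac12G_2\le v\big[d-u(1+g/2)\big],\qquad(1+\mu)G\le\mu G_1+G_2\le u\big[gd-v(\mu+g)\big].$$
Multiplying these and maximizing over $u$ and $v$ separately gives
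$$G^2\le\frac{g^2d^4}{24(1+\mu)(1+g/2)(\mu+g)}=\frac{g^2(5-2g)^4}{3456\,(2+g)^2(1+5g)}.$$
The arithmetic–geometric mean inequality gives $g(5-2g)^4\le128$. Also $(2+g)^2(1+5g)\ge24g$. Hence $G^2\le1/648<1/24^2$. The mirrored case is the same. ∎
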